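\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\aq}{\alpha_{\mathrm q}}
\newcommand{\ac}{\alpha_{\mathrm c}}

\title{Planted Cliques and the Limits of Symmetric Quantum Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a symmetric quantum encoding of one graph can be while still permitting planted-clique detection. The encoder is arbitrary, but it reads the edge bits after a random permutation and random bit flips known only to the detector. This model contains every encoding covariant under these operations, including copies of the binary phase state studied by Havlicek, Docter, and Khot. For clique size $k=\lfloor n^\kappa\rfloor$ and every fixed $0<\kappa<1$, we find the optimal number of qubits up to a factor $n^{o(1)}$ and show that phase states attain it. For $\kappa\leqslant1/2$ the answer is $n^{2+o(1)}/k$, which classical subsampling also achieves. For every $\kappa>1/2$, phase states need polynomially fewer qubits than any classical encoding in the model needs bits. The square-root scale, conjectured to be a computational threshold, is thus an unconditional threshold for polynomial quantum advantage in encoding size. Just above it, the optimal exponent has infinitely many linear pieces, attained by joint measurements built from superpositions of forests. For $k=o(\sqrt n)$, edge-permutation symmetry alone forces $\Omega(n^2/k)$ qubits. All results are statistical: the detector's running time is unrestricted.
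\end{abstract}

\section{Introduction}

A short quantum message can preserve features of a long string that no classical message of similar length preserves. The standard examples, such as Hidden Matching~\cite{BJK08,GKKRW08}, were designed to show this. We ask when it happens for a standard problem of statistical inference, and which quantum message is best.

In planted-clique detection~\cite{Jer92,AKS98}, one must distinguish $P_0=G(n,1/2)$ from the law $P_1$ in which a random set of $k$ vertices is made complete. Efficient detection is possible for $k=\Omega(\sqrt n)$ and conjectured impossible for $k=n^{1/2-\varepsilon}$. Havlicek, Docter, and Khot~\cite{HDK26} encode the $M=\binom n2$ edge bits of the graph $x$ in the \emph{binary phase state}
\[
 \ket{\psi_x}=\frac1{\sqrt M}\sum_e s_e(x)\ket e,\qquad s_e(x)=2x_e-1 .
\]
For $k=\lfloor n^{1/2-\varepsilon}\rfloor$, they prove that detection requires $\Omega((n/k)^2\ln^2n)$ copies and that $O(n^2)$ copies suffice. They also analyze other encodings that respect edge permutations, obtained from the Schur transform. Their results leave two ways to do better: a better measurement of the phase state, or a better symmetric encoding.

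We treat both at once. Some restriction on the encoder is necessary, since otherwise it could output the answer. We let it be any map to $r$-qubit states, but we \emph{scramble} its input: the edge bits are permuted and flipped at random, and only the detector is told how. Scrambling costs nothing for an encoding covariant under these operations, such as $\ket{\psi_x}^{\otimes t}$.

For $k=\lfloor n^\kappa\rfloor$ with fixed $0<\kappa<1$, we prove that the least size permitting constant advantage is $n^{\aq(\kappa)+o(1)}$ qubits, or $n^{\ac(\kappa)+o(1)}$ classical bits, where
\begin{align}
 \aq(\kappa)&=\min\Bigl\{2-\kappa,\ \inf_{a\in\{2,3,\ldots\}}(2-\gamma_a),\ \max\{5-6\kappa,\,3-3\kappa\}\Bigr\},
 &\gamma_a&=\frac{a(a\kappa-1)}{(a-1)^2},\label{eq:aq}\\
 \ac(\kappa)&=\min\{2-\kappa,\ 4-4\kappa\}.\notag
\end{align}
Some values are:
\[
\begin{array}{c|cccccc}
 \kappa&1/4&1/2&5/9&3/5&2/3&3/4\\\hline
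 \ac&7/4&3/2&13/9&7/5&4/3&1\\
 \aq&7/4&3/2&23/16&11/8&1&3/4
\end{array}
\]
The result has three parts.

\paragraph{Forest measurements.}
Section~\ref{sec:upper} attains each term of Eq.~\eqref{eq:aq} with phase states. The main construction projects onto a span of superpositions of sparse graphs whose components have at least $a$ vertices (Proposition~\ref{prop:forest}). Since
\begin{equation}
 \gamma_a-\kappa=\frac{(2a-1)\kappa-a}{(a-1)^2},\label{eq:gain}
\end{equation}
it uses polynomially fewer than $n^2/k$ copies when $\kappa>a/(2a-1)$. These values $2/3,3/5,4/7,\ldots$ accumulate at $1/2$, so $\aq$ has infinitely many linear pieces. At $\kappa=1/2+\varepsilon$ the saving in the exponent is $(2+o(1))\varepsilon^2$ as $\varepsilon\downarrow0$.

\paragraph{Binary phase states are optimal.}
Section~\ref{sec:lower} reduces an arbitrary encoding of the scrambled graph to a product of weakly rotated qubits. We then show that no encoding improves the exponent $\aq$ (Corollary~\ref{cor:lower}). For $k=o(\sqrt n)$ the bit flips are unnecessary: every edge-permutation covariant encoding needs $\Omega(n^2/k)$ qubits (Corollary~\ref{cor:perm}). This applies in particular to any covariant compression of the label-and-Specht state of~\cite{HDK26}.

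\paragraph{Polynomial quantum advantage begins at the square root.}
Section~\ref{sec:classical} establishes the classical exponent $\ac$. Equation~\eqref{eq:gain} gives $\aq=\ac=2-\kappa$ for $\kappa\leqslant1/2$. For $1/2<\kappa<1$, it gives $\aq<2-\kappa$, and the last term of Eq.~\eqref{eq:aq} is less than $4-4\kappa$. Hence $\aq<\ac$ exactly when $\kappa>1/2$.

\paragraph{Related work.}
The closest work is~\cite{HDK26}, from which we take parity compression, the auxiliary product state, and a weighted trace-norm inequality. Our model is a one-way communication problem in which the receiver holds a permutation, as in the Boolean Hidden Partition problems of Doriguello and Montanaro~\cite{DM20} and Bun, Doriguello, Kallaugher, and Voronova~\cite{BDKV26}. There the receiver examines disjoint blocks, whereas here the candidate cliques overlap and only one is planted. Our single-copy test is in the spirit of the degree-two protocol of~\cite{DM20}, and our classical lower bound follows the Fourier method of~\cite{GKKRW08}. Passing from mutual information to closeness of purifications is a standard step in quantum communication~\cite{KNTZ07}. The exponent $\ac$ corresponds to the known scan and sum boundary for submatrix and community detection~\cite{BI13,AV14}. Truncated second moments come from that literature, and Verzelen and Arias-Castro~\cite{VA15} use both tree counts and truncation to forests.

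\section{Preliminaries}

\subsection{Planted Cliques and Overlaps}

Let $\mathcal E=\binom{[n]}2$, and identify strings in $\{0,1\}^M$ with subsets of $\mathcal E$. For a $k$-set $C$, put $F_C=\binom C2$, and let $P_C$ be the uniform law on graphs containing $F_C$. Thus $P_1=\E_CP_C$. Throughout, $k\geqslant3$ and
\[
 m=\binom k2,\qquad \tau=\frac{k^2}n,\qquad\text{so that}\quad \frac{m^2}M\leqslant\frac{\tau^2}2 .
\]
We write $f\ll g$ for $f=o(g)$. The overlap $R=|C\cap C'|$ of two independent locations is hypergeometric with mean $\tau$. A union bound and \cite[Theorem~2.10]{JLR00} give, respectively,
\begin{equation}
 \Pr(R=v)\leqslant(\ee\tau/v)^v,\qquad
 \Pr(|R-\tau|\geqslant s)\leqslant2\exp\Bigl(-\frac{s^2}{2\tau+2s/3}\Bigr).\label{eq:overlap}
\end{equation}
For $Y\sim\Bin(N,q)$, unimodality gives
\begin{equation}
 \TV(Y,Y+1)=\max_j\Pr(Y=j)=O\bigl((Nq(1-q))^{-1/2}\bigr).\label{eq:shift}
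\end{equation}
We also use \emph{gentle truncation}. Suppose that each vector in a state $\sum_i\ket{\phi_i}\!\bra{\phi_i}$ is replaced by an orthogonal projection of itself, with total loss $\delta$ in squared norm. By Cauchy--Schwarz, the operator changes by at most $2\sqrt\delta$ in trace norm.

\subsection{Symmetric Encodings}\label{sec:model}

An $r$-qubit \emph{encoding} is any map $x\mapsto\sigma_x$ to density operators on $r\geqslant1$ qubits. It is \emph{classical} if all $\sigma_x$ are diagonal. Its distance is
\[
 D(\sigma)=\tfrac12\bigl\|\E_{P_1}\sigma_x-\E_{P_0}\sigma_x\bigr\|_1,
\]
which is twice the best equal-prior advantage. Let $\Gamma$ be the group of maps $x\mapsto\pi x\oplus u$, with $\pi\in S_M$ and $u\in\{0,1\}^M$. For $\mathcal G=\Gamma$ or $\mathcal G=S_M$, define
\begin{equation}
 \Sigma_x=\E_{g\in\mathcal G}\ket g\!\bra g\otimes\sigma_{gx},\qquad D_{\mathcal G}(\sigma)=D(\Sigma).\label{eq:sym}
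\end{equation}
Thus $D_\Gamma$ is the distance in the scrambled model. An encoding is \emph{$\mathcal G$-covariant} if $\sigma_{gx}=U_g\sigma_xU_g^\dagger$ for some unitaries $U_g$. In that case $D_{\mathcal G}(\sigma)=D(\sigma)$. The state $\ket{\psi_x}^{\otimes t}$ is a $\Gamma$-covariant encoding on $t\lceil\log_2M\rceil$ qubits.

The encoding $\Sigma$ is always $\mathcal G$-covariant. Since $g$ is independent of the input, $\Sigma$ has at most $r$ bits of mutual information with the input, under any input law. Finally, for an $S_M$-covariant encoding, confining $C$ to the first $n'\geqslant k$ vertices cannot decrease the distance. This follows from convexity, because $P_1$ is a mixture of relabelings of the confined law.

\subsection{Weighted Phase States}

For a probability law $w$ on edge sets, define the encoding
\[
 \ket{w,x}=\sum_{z\subseteq\mathcal E}\sqrt{w(z)}\,s_z(x)\ket z,\qquad s_z(x)=\prod_{e\in z}s_e(x),
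\]
and write $D(w)$ for its distance. Its Gram matrix is
\[
 \braket{w,x|w,y}=\widehat w(x\oplus y),\qquad \widehat w(y)=\sum_zw(z)(-1)^{|y\cap z|}.
\]
Families of vectors with the same Gram matrix are related by an isometry. Call $w$ \emph{radial} if $w(z)$ depends only on the weight $|z|$. For the law $\nu_p$ of $G(n,p)$,
\[
 \ket{\nu_p,x}=\bigotimes_{e}\bigl(\sqrt{1-p}\ket0+s_e(x)\sqrt p\ket1\bigr).
\]
Let $\omega_0=\operatorname{diag}(\nu_p)$ and $\omega_C$ be the averages of this state under $P_0$ and $P_C$. The state $\omega_C$ is the product of the pure state $\Psi_C=(\sqrt{1-p}\ket0+\sqrt p\ket1)^{\otimes F_C}$ and a diagonal state on the other edges.

\begin{lemma}[Comparing weights]\label{lem:weights}
Let $*$ denote convolution on $\mathbb F_2^M$.
\begin{enumerate}
\item $D(w)\leqslant D(w*w')$, and $|D(w)-D(w')|\leqslant2\sqrt{2\TV(w,w')}$.
\item If $p\to0$ and $pM\to\infty$, any test on $\ket{\nu_p,x}$ that commutes with the weight can be simulated with error $o(1)$ from $O(pM)$ copies of $\ket{\psi_x}$.
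\end{enumerate}
\end{lemma}
\begin{proof}
The states $\ket{w*w',x}$ and $\ket{w,x}\ket{w',x}$ have the same Gram matrix, which gives the first inequality. The second follows from $\braket{w,x|w',x}=\sum_z\sqrt{w(z)w'(z)}\geqslant1-\TV(w,w')$.

Let $w_t$ be the law of the set of edges appearing an odd number of times in $t$ uniform draws. Then $\ket{\psi_x}^{\otimes t}$ and $\ket{w_t,x}$ have the same Gram matrix; this is the parity compression of~\cite{HDK26}. Draw a Poisson variable $T$ with mean $-\frac M2\ln(1-2p)$, so that $\E w_T=\nu_p$. Prepare $\ket{w_T,x}$ and measure its weight. For radial $w$, the state left by this measurement depends only on $x$ and the outcome. We therefore obtain the same mixture as by measuring the weight of $\ket{\nu_p,x}$. Finally, $T\leqslant2pM$ with probability $1-o(1)$.
\end{proof}

\section{Clique Detection with Binary Phase States}\label{sec:upper}

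In this section $k=\lfloor n^\kappa\rfloor$, with $0<\kappa<1$ fixed. We give one measurement for each term in Eq.~\eqref{eq:aq}.

\subsection{Small Accepting Subspaces}

\begin{lemma}[Null probability of a span]\label{lem:span}
For each $i$, let $\phi_i$ be a unit vector of weight $j_i$ on the qubits of an edge set $E_i$. Let $\Pi$ project onto the sum of the subspaces $\phi_i\otimes(\mathbb C^2)^{\otimes(\mathcal E\setminus E_i)}$. Then $\Pi$ commutes with the weight, and $\Tr(\Pi\omega_0)\leqslant\sum_ip^{j_i}$.
\end{lemma}
\begin{proof}
Each subspace is invariant under the weight operator. On each weight space, $\omega_0$ is scalar and dimension is subadditive. Null probability is therefore subadditive over these subspaces. The $i$th has null probability $p^{j_i}(1-p)^{|E_i|-j_i}$.
\end{proof}

\begin{proposition}[Scan measurement]\label{prop:scan}
For fixed $0<\gamma<\kappa$, $O(n^{2-\gamma})$ copies permit detection with error $o(1)$.
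\end{proposition}
\begin{proof}
Set $p=n^{-\gamma}$. In Lemma~\ref{lem:span}, take the uniform superposition of weight $j$ on $F_C$, for every $C$ and every $j\geqslant pm/2$. The null probability is at most $2n^kp^{pm/2}=o(1)$, since $pm\gg k$. The planted probability is at least $\Pr(\Bin(m,p)\geqslant pm/2)=1-o(1)$. Apply Lemma~\ref{lem:weights}.
\end{proof}

\subsection{Forest Measurements}

When $p$ is slightly below $1/k$, the state $\Psi_C$ is mostly a superposition of forests. A large tree has almost one edge per vertex. In Lemma~\ref{lem:span}, each edge contributes a factor $p\approx1/k$. A union bound over sets of nearly $k$ vertices costs about $n/k$ per vertex. The gain exceeds the cost when $k^2>n$, provided that we do not also pay for the labeling of the forest. Superposing all labelings avoids that payment.

\begin{proposition}[Forest measurement]\label{prop:forest}
Fix an integer $a\geqslant2$ and $\kappa<\gamma<\gamma_a$. Then $O(n^{2-\gamma})$ copies permit detection with error $o(1)$.
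\end{proposition}
\begin{proof}
Set $p=n^{-\gamma}$, $\lambda_a=k^ap^{a-1}$, and $L=\lambda_a/a!$. Direct calculation gives
\begin{equation}
 \frac{\lambda_a}{np^{1-1/a}}=\Theta\bigl(n^{(\gamma_a-\gamma)(a-1)^2/a}\bigr).\label{eq:ratio}
\end{equation}
This ratio tends to infinity. So does $L$, because $a\kappa-(a-1)\gamma_a=a(1-\kappa)/(a-1)>0$.

For an edge set $H$, let $V(H)$ be the set of vertices it touches. Let $\mathcal H$ consist of those $H$ with $L\leqslant|V(H)|\leqslant k$ whose components all have at least $a$ vertices. For $H\in\mathcal H$, let $\phi_H$ be the uniform superposition, on the qubits $\binom{V(H)}2$, of all graphs on $V(H)$ isomorphic to $H$. Accept planting on the projector $\Pi$ that Lemma~\ref{lem:span} associates with the distinct vectors $\phi_H$.

\emph{The null.} There are at most $4^v$ unlabeled forests on $v$ vertices, as plane forests are counted by the Catalan numbers. A member of $\mathcal H$ on $v$ vertices consists of a spanning forest with at least $(1-1/a)v$ edges and some additional edges. Since $pk\leqslant1$, summing over the additional edges contributes at most $(1+p)^{\binom v2}\leqslant\ee^v$. Hence
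\[
 \Tr(\Pi\omega_0)\leqslant\sum_{L\leqslant v\leqslant k}\binom nv(4\ee)^vp^{(1-1/a)v}
 \leqslant\sum_{v\geqslant L}\Bigl(\frac{4\ee^2np^{1-1/a}}L\Bigr)^v=o(1).
\]

\emph{The alternative.} Fix $C$. For $z\subseteq F_C$, let $h(z)$ indicate that $z$ contains a member of $\mathcal H$, and write $z^H=\mathbf1[H\subseteq z]$. The members of $\mathcal H$ inside $F_C$ are closed under unions, so
\[
 h(z)=1-\prod_{H\in\mathcal H,\ H\subseteq F_C}(1-z^H)=\sum_{H\in\mathcal H,\ H\subseteq F_C}c_Hz^H
\]
for some coefficients $c_H$. Multilinear expansions are unique and $h$ is invariant under permutations of $C$. Thus $c_H$ depends only on the isomorphism class of $H$.

For $A\subseteq C$, let $h_A$ collect the terms with $V(H)=A$. This function depends only on the isomorphism class of the graph induced by $z$ on $A$. It vanishes unless that graph belongs to $\mathcal H$ and touches all of $A$. View these functions as diagonal operators. The amplitudes of $\Psi_C$ factor over edges, so $h_A\Psi_C$ is a linear combination of the $\phi_H$ with $V(H)=A$, tensored with a vector on $F_C\setminus\binom A2$. Consequently $h\Psi_C=\sum_Ah_A\Psi_C$, tensored with any vector on $\mathcal E\setminus F_C$, lies in the range of $\Pi$. Therefore
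\[
 \Tr(\Pi\omega_C)\geqslant\frac{|\langle\Psi_C,h\Psi_C\rangle|^2}{\|h\Psi_C\|^2}=\Pr_{z\sim G(k,p)}[h(z)=1].
\]

Let $X$ count the components of $G(k,p)$ that are trees on $a$ vertices. Since $pk\to0$, Cayley's formula gives $\E X=(1+o(1))a^{a-2}L\to\infty$. Also $\E X(X-1)\leqslant(\E X)^2(1-p)^{-a^2}$. By Chebyshev's inequality, $aX\geqslant L$ with probability $1-o(1)$, and then $h(z)=1$. Lemma~\ref{lem:weights} transfers the test to phase states.
\end{proof}

\subsection{Separate Measurements}

\begin{proposition}[Star measurement]\label{prop:star}
If $\kappa>1/2$ and $t\gg n^5/k^6+n^3/k^3$, separate measurements on $t$ copies permit detection with error $o(1)$.
\end{proposition}
\begin{proof}
Split the vertices into nearly equal halves $U,V$. Project each copy onto the span of the orthonormal vectors $|V|^{-1/2}\sum_{j\in V}\ket{\{i,j\}}$, $i\in U$. Given $x$, the projection succeeds with probability $Q/M$, where
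\[
 Q=\frac1{|V|}\sum_{i\in U}\Bigl(\sum_{j\in V}s_{\{i,j\}}(x)\Bigr)^2 .
\]
Under $P_0$, $Q$ has mean $|U|$ and variance $O(n)$. Under planting, $k_1=|C\cap U|$ and $k_2=|C\cap V|$ are $(1/2+o(1))k$ with probability $1-o(1)$. Given $C$, the summands are independent, and $Q$ has mean $|U|+k_1k_2(k_2-1)/|V|$ and variance $O(n+k\tau)$. Since $k\tau\gg\sqrt n$, we have $Q=|U|+(b/4+o(1))k\tau$ with probability $1-o(1)$ under $P_b$.

For such graphs, the binomial success counts have means differing by $\Theta(tk\tau/M)$ and variances $O(t(n+k\tau)/M)$. A threshold separates them when $t\gg M(n+k\tau)/(k\tau)^2$, which is the stated condition.
\end{proof}

The last two terms of Eq.~\eqref{eq:aq} matter only when they are below $2-\kappa$. The three propositions therefore give the upper bound.

\begin{corollary}[Copy upper bound]\label{cor:upper}
For fixed $\alpha>\aq(\kappa)$, $O(n^\alpha)$ copies of the binary phase state permit detection with error $o(1)$.
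\end{corollary}

\section{Binary Phase States are Optimal}\label{sec:lower}

\subsection{Reduction to Product States}

A general covariant encoding may change completely when one bit flips, as parity does. We first remove this behavior by averaging over most coordinates. The purification of what remains is a weighted phase state of small mean weight.

\begin{proposition}[Reduction of covariant encodings]\label{prop:reduction}
Let $k\leqslant n/2$. Let $\Sigma$ be a $\Gamma$-covariant encoding into a register $B$ of any finite dimension. Suppose that $I(X;B)\leqslant r$ bits for a uniform input $X$, where $r\geqslant1$. If $p\to0$, $pM\gg r$, and $p\tau^2\to0$, then
\[
 D(\Sigma)\leqslant D'(\nu_p)+o(1),
\]
where $D'$ is the distance for $k$-cliques in graphs on $n'=\lceil n/2\rceil$ vertices.
\end{proposition}
\begin{proof}
\emph{Purification.} Let $\mathcal E'$ be the set of $M'\leqslant M/2$ edges among the first $n'$ vertices. Let $\xi_y$ be the average of $\Sigma_x$ over all $x$ that agree with $y$ on $\mathcal E'$. Confining the clique gives $D(\Sigma)\leqslant D'(\xi)$.

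By covariance, $c_i=I(X_e;B\mid X_T)$, for $e\notin T$, depends only on $i=|T|$. The input bits are independent, so $c_i=I(X_e;BX_T)$ is nondecreasing in $i$. The chain rule gives $\sum_{i<M}c_i\leqslant r$, and hence $c_{M'-1}\leqslant2r/M$.

Let $y,y'$ differ only at $e$, and put $\bar\xi=(\xi_y+\xi_{y'})/2$. By covariance, $S(\xi_y\|\bar\xi)+S(\xi_{y'}\|\bar\xi)=2c_{M'-1}$, where $S$ is relative entropy. The inequality $S(\rho\|\rho')\geqslant\|\sqrt\rho-\sqrt{\rho'}\|_2^2$ (see~\cite{CL14}) and the triangle inequality yield
\begin{equation}
 \|\sqrt{\xi_y}-\sqrt{\xi_{y'}}\|_2^2\leqslant4c_{M'-1}\leqslant8r/M.\label{eq:influence}
\end{equation}
The matrices $\sqrt{\xi_y}$, viewed as unit vectors, purify the states $\xi_y$. Their inner products depend only on Hamming distance. Since a Gram matrix is positive semidefinite, this one equals $\widehat w(y\oplus y')$ for a radial probability law $w$ on subsets of $\mathcal E'$. Hence $D'(\xi)\leqslant D'(w)$. The left side of Eq.~\eqref{eq:influence} equals $4\Pr_w(e\in z)$, so
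\[
 \Pr_w(e\in z)\leqslant2r/M,\qquad \E_w|z|\leqslant r .
\]

\emph{Measuring the weight coarsely.} Since $pm^2/M\to0$ and $pM\to\infty$, there is a positive integer $\ell$ with $pm\ll\ell\ll\sqrt{pM}$. Partition the integers into intervals of length $\ell$, with a uniformly random offset, and measure which interval contains $|z|$. The null state is diagonal and is unchanged. The state planted at $C$ is
\[
 \sum_{u\subseteq\mathcal E'\setminus F_C}\ket{\phi_u}\!\bra{\phi_u},\qquad \ket{\phi_u}=\sum_{z:\,z\setminus F_C=u}\sqrt{w(z)}\ket z .
\]
Project each $\phi_u$ onto the interval containing $|u|$. The resulting operator is unchanged by the measurement. The expected loss in squared norm is at most $\E_w|z\cap F_C|/\ell\leqslant2rm/(M\ell)=o(1)$. Average over $C$ and fix an offset for which the loss is $o(1)$. Gentle truncation gives
\[
 D'(w)\leqslant\sum_I\Pr_w(|z|\in I)\,D'(w_I)+o(1),
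\]
where $w_I$ is $w$ conditioned on $|z|\in I$.

\emph{Adding noise.} Put $J=\sqrt{rpM}$, so that $r\ll J\ll pM$. By Markov's inequality, we need only consider intervals $I$ containing an integer $j\in[0,J]$. Write $\nu_p=\nu_q*\nu_{p'}$, where $q=j/M'$ and $p'=(p-q)/(1-2q)=(1-o(1))p$.

Convolve the uniform laws on weights $i$ and $i+1$ with $\nu_{p'}$. The results are radial, so their total variation distance is that of their weights. Each weight is the independent sum of $\Bin(i,1-p')$, $\Bin(M'-1-i,p')$, and one further bit. Equation~\eqref{eq:shift}, applied to the binomial with more trials, bounds the distance by $O((pM)^{-1/2})$. The weight under $w_I$ is within $\ell$ of $j$, and the weight under $\nu_q$ has mean distance at most $\sqrt J$ from $j$. Thus
\[
 \TV(w_I*\nu_{p'},\nu_p)=O\bigl((\ell+\sqrt J)/\sqrt{pM}\bigr)=o(1),
\]
uniformly in $I$. Lemma~\ref{lem:weights} gives $D'(w_I)\leqslant D'(\nu_p)+o(1)$.
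\end{proof}

\subsection{Qubit Lower Bounds}

\begin{proposition}[Product-state lower bound]\label{prop:product}
We have $D(\nu_p)=o(1)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k=O(\sqrt n)$ and $pk\to0$;
\item[(ii)] $k=\Theta(n^\kappa)$ and $p=\Theta(n^{-\gamma})$, for fixed $1/2<\kappa<1$ and $\gamma>2-\aq(\kappa)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
We project $\omega_C$ onto basis graphs whose components inside $C$ have typical sizes, and bound a weighted second moment over pairs $C,C'$. The projection limits the number of edges inside $C\cap C'$. For large overlaps, the resulting estimate is governed by the same ratio, Eq.~\eqref{eq:ratio}, as the forest measurement. For small overlaps, we first subtract either the mean or the row means of the planted signal, at negligible cost in trace distance. These two options give the two expressions in the last term of Eq.~\eqref{eq:aq}. Appendix~\ref{app:product} contains the complete proof.
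\end{proof}

\begin{corollary}[Optimality of phase states]\label{cor:lower}
Fix $0<\kappa<1$ and $0<\alpha<\aq(\kappa)$, and let $k=\lfloor n^\kappa\rfloor$. Every encoding on at most $n^\alpha$ qubits has $D_\Gamma=o(1)$.
\end{corollary}
\begin{proof}
Take $p=n^{-\gamma}$ with $2-\aq(\kappa)<\gamma<2-\alpha$. Then $pM\gg n^\alpha$ and $pk\to0$. Also $p\tau^2\to0$, because $\gamma>\gamma_2=4\kappa-2$. Apply Proposition~\ref{prop:reduction} to the encoding in Eq.~\eqref{eq:sym}, and then Proposition~\ref{prop:product} on $n'$ vertices.
\end{proof}

For $k\gg\sqrt n$ the bit flips cannot be dropped, since the edge count alone detects the clique. Below the square root they can.

\begin{corollary}[Edge permutations suffice]\label{cor:perm}
If $k=o(\sqrt n)$, every encoding on $r=o(n^2/k)$ qubits has $D_{S_M}=o(1)$. In particular, an $S_M$-covariant encoding with constant advantage uses $\Omega(n^2/k)$ qubits.
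\end{corollary}
\begin{proof}
Form $\Sigma$ with $\mathcal G=S_M$. Fix $0<\delta<1/2$ and confine the clique to the first $\lfloor\delta n\rfloor$ vertices. List their $M'$ edge coordinates first. For $y\in\{0,1\}^{M'}$ with complement $\bar y$, set $\xi_y=\E_u\Sigma_{(y,\bar y,u)}$, where $u\in\{0,1\}^{M-2M'}$ is uniform. Permuting or flipping bits of $y$ only permutes the coordinates of $(y,\bar y,u)$. Thus $\xi$ is covariant under both operations, and its mutual information is at most $r$. Propositions~\ref{prop:reduction} and~\ref{prop:product}(i), with $r/M\ll p\ll1/k$, show that its distance is $o(1)$.

By covariance, a channel can randomly permute the last $M-M'$ input coordinates of $\xi_y$. They then form a radial string of weight $M'-|y|+|u|$. A uniform string has weight $Y+|u|$, with $Y\sim\Bin(M',1/2)$ independent. By Eq.~\eqref{eq:shift}, the distance between these laws, averaged over $y$ under either hypothesis, is
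\[
 O\bigl((\sqrt{M'}+m)/\sqrt M\bigr)=O(\delta)+o(1).
\]
Hence $D(\Sigma)\leqslant O(\delta)+o(1)$ with an absolute constant. Let $\delta\to0$.
\end{proof}

\section{Classical Encodings}\label{sec:classical}

\begin{proposition}[The classical exponent]\label{prop:classical}
Fix $0<\kappa<1$ and $\alpha>0$. Let $k=\lfloor n^\kappa\rfloor$ and $r=\lfloor n^\alpha\rfloor$. If $\alpha>\ac(\kappa)$, some classical $r$-bit encoding has $D_\Gamma=1-o(1)$. If $\alpha<\ac(\kappa)$, every classical $r$-bit encoding has $D_\Gamma=o(1)$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} We may assume $r\leqslant M$. Keeping the first $r$ scrambled bits reveals $r$ uniformly sampled edge bits. Suppose $r\geqslant8M\log_2n/(k-1)$. Then $F_C$ contains at least $2k\log_2n$ sampled positions with probability $1-o(1)$. Under the null, the probability that some $k$-set has this many sampled positions, all equal to one, is at most $n^kn^{-2k}$. If instead $r\gg(M/m)^2$, count the sampled ones. Planting shifts the mean by $rm/(2M)$, while both variances are $O(r)$.

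\emph{Lower bound.} Let a message $c$ have null probability $\pi_c>0$, and put $f(x)=\Pr(c\mid x)/\pi_c$. Its likelihood ratio given $g$ is $\mathcal L_{c,g}=\E_{P_1}f(gx)$, and $D_\Gamma=\E_g\sum_c\pi_c(1-\mathcal L_{c,g})_+$. Messages with $\pi_c<4^{-r}$ contribute at most $2^{-r}$. Fix any other message, so that $0\leqslant f\leqslant4^r$ and $\E_{P_0}f=1$.

Expand $f=\sum_df_ds_d$. Since $\E_{P_1}s_d=\Pr(d\subseteq F_C)$, averaging over the flips and then the permutation gives
\[
 \E_g(\mathcal L_{c,g}-1)^2=\sum_{j\geqslant1}\frac{W_jQ_j}{\binom Mj},\qquad
 W_j=\sum_{|d|=j}f_d^2,\qquad Q_j=\sum_{|d|=j}\Pr(d\subseteq F_C)^2=\E\binom{\binom R2}j .
\]
The hypercontractive inequality~\cite[Chapter~9]{OD14} states that $\sum_j\epsilon^jW_j\leqslant\|f\|_{1+\epsilon}^2$ for $0\leqslant\epsilon\leqslant1$. The right side is at most $16^{r\epsilon}$. For $j\leqslant r$, taking $\epsilon=j/r$ gives $W_j/\binom Mj\leqslant\rho^j$, where $\rho=16r/M$. For $j>r$, use $\sum_jW_j\leqslant4^r$ and $Q_j/\binom Mj\leqslant(m/M)^r$. Thus
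\[
 \E_g(\mathcal L_{c,g}-1)^2\leqslant\E\,\ee^{\rho R^2}-1+(4m/M)^r .
\]
If $\alpha<\ac(\kappa)$, then $\rho k\to0$ and $\rho\tau^2\to0$. Choose $1+\tau\ll R_1\ll\rho^{-1/2}$. Overlaps up to $R_1$ contribute at most $1+o(1)$ to the expectation. By Eq.~\eqref{eq:overlap}, the others contribute at most $\sum_{v>R_1}(\ee^{1+\rho k}\tau/v)^v=o(1)$. Cauchy--Schwarz completes the proof.
\end{proof}

The first test in this proof also works without bit flips, and for any $k\geqslant10\log_2n$. In that range, Corollary~\ref{cor:perm} is tight up to a factor $O(\log n)$.

\section{Conclusion}

For cliques of size $\lfloor n^\kappa\rfloor$, binary phase states attain the optimal size exponent among all encodings of the scrambled graph. In the conjectured hard regime, no encoding that respects edge permutations saves more than a logarithmic factor over random subsampling. Above the square-root exponent, phase states give a polynomial saving over every classical encoding of the scrambled graph. These results concern available information and have no implication for the planted-clique conjecture.

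\subsection{Open directions}

\paragraph{Efficient forest measurements.}
We give no efficient implementation of the projector in Proposition~\ref{prop:forest}. How many copies does a polynomial-time detector need when $\kappa$ is slightly above $1/2$?

\paragraph{Logarithmic factors.}
Below the square root, a factor $\log n$ separates Corollary~\ref{cor:perm} from subsampling. Our reduction gives the detector a purification of the message, and closing the gap may require working with the mixed states directly.

\subsection{Statement on AI usage}
This paper, including its proofs, was written by an AI system and has not been refereed.

\appendix
\section{Product-State Lower Bound: Proofs}\label{app:product}

\subsection{A Truncated Second Moment}

For each location $C$, we will choose biases $\theta_{C,e}\in[-1,1]$ and a family $\mathcal A_C$ of subsets of $F_C$. Both choices will respect vertex relabeling. Put $\beta=2\sqrt{p(1-p)}$ and
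\[
 \widehat\omega_C=\bigotimes_e\omega(\theta_{C,e}),\qquad
 \omega(\theta)=\begin{pmatrix}1-p&\theta\beta/2\\ \theta\beta/2&p\end{pmatrix}.
\]
The choice $\theta_{C,e}=\mathbf1[e\in F_C]$ gives $\omega_C$. Let $\Pi_C$ project onto the basis vectors with $z\cap F_C\in\mathcal A_C$, and set $\widetilde\omega=\E_C\Pi_C\widehat\omega_C\Pi_C$. For two locations, write $\mu_e=\theta_{C,e}\theta_{C',e}$ and
\begin{equation}
 K(C,C')=\sum_{z,z'}\sqrt{\nu_p(z)\nu_p(z')}\prod_{e\in z\oplus z'}\mu_e,\label{eq:K}
\end{equation}
where $z,z'$ range over the basis vectors retained by both $\Pi_C$ and $\Pi_{C'}$.

\begin{lemma}[Second-moment criterion]\label{lem:criterion}
Suppose that $\|\widehat\omega_C-\omega_C\|_1=o(1)$, that $\Pr_{\nu_p}(z\cap F_C\in\mathcal A_C)=1-o(1)$, and that $\E K(C,C')\leqslant1+o(1)$. Then $D(\nu_p)=o(1)$.
\end{lemma}
\begin{proof}
The diagonal of $\widehat\omega_C$ is $\nu_p$. Hence $\Tr\widetilde\omega=1-o(1)$, and gentle truncation gives $\|\widetilde\omega-\E_C\omega_C\|_1=o(1)$. As in~\cite[Appendix~A.1]{HDK26}, H\"older's inequality gives $\|A\|_1\leqslant\|\omega_0^{-1/4}A\omega_0^{-1/4}\|_2$ for every matrix $A$. Take $A=\widetilde\omega-\omega_0$ and expand the square:
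\[
 \|\widetilde\omega-\omega_0\|_1^2\leqslant\E K(C,C')-2\Tr\widetilde\omega+1\leqslant o(1).\qedhere
\]
\end{proof}

Write $v=|C\cap C'|$ and $F_\cap=F_C\cap F_{C'}$. If each member of $\mathcal A_C$ has at most $\ell$ edges in $F_\cap$, then
\begin{equation}
 K(C,C')\leqslant\exp\Bigl(\beta\sum_{e\notin F_\cap}|\mu_e|\Bigr)\,\ee^{2v}\max\{1,v^2p\}^{\ell}.\label{eq:large}
\end{equation}
To see this, take absolute values in Eq.~\eqref{eq:K} and keep only the restriction on the number of edges in $F_\cap$. Each coordinate outside $F_\cap$ contributes $1+\beta|\mu_e|$. Inside $F_\cap$, each of $z,z'$ contributes at most
\[
 \sum_{i\leqslant\ell}\frac{v^{2i}}{i!}p^{i/2}\leqslant\ee^v\max\{1,v^2p\}^{\ell/2}.
\]

\subsection{Cliques up to the Square Root}

\begin{proof}[Proof of Proposition~\ref{prop:product}(i)]
Take $\theta_{C,e}=\mathbf1[e\in F_C]$, and let $\mathcal A_C$ be the family of forests. The probability of a cycle is at most $\sum_{i\geqslant3}(kp)^i=o(1)$. For each fixed $v$, we have $K\leqslant(1+\beta)^{\binom v2}\to1$. By Eqs.~\eqref{eq:overlap} and~\eqref{eq:large} with $\ell=v$, overlap $v$ contributes at most $(\ee^3\tau\max\{1/v,kp\})^v$ to $\E K$. This is at most $2^{-v}$ once $v$ exceeds a constant and $n$ is large. Hence $\E K\leqslant1+o(1)$, and Lemma~\ref{lem:criterion} applies.
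\end{proof}

\subsection{Cliques above the Square Root}

We prove Proposition~\ref{prop:product}(ii) in four steps. Put $\lambda_a=k^ap^{a-1}$. Since $\gamma>\kappa$, there is a constant $a_0\geqslant2$ with $\lambda_{a_0+1}\leqslant1$ for large $n$. The hypothesis also gives $\gamma>\gamma_a$ for all $a\geqslant2$, and $\gamma>\min\{6\kappa-3,3\kappa-1\}$. Using the identity~\eqref{eq:ratio}, choose a constant $\zeta>0$ such that, for large $n$,
\begin{equation}
 p\tau^2\leqslant n^{-10\zeta},\qquad \frac{\lambda_a}{np^{1-1/a}}\leqslant n^{-10\zeta}\quad(2\leqslant a\leqslant a_0),\label{eq:slack}
\end{equation}
and one of the following holds:
\[
 \text{(A)}\quad p\tau^3\leqslant n^{-10\zeta},\qquad\qquad\text{(B)}\quad pk\tau\leqslant n^{-10\zeta}.
\]
Set $\Lambda=n^\zeta\tau$ and $R_0=n^{2\zeta}\tau$. Note that $\tau\to\infty$ and $\beta\tau\leqslant2n^{-5\zeta}$.

\paragraph{Step 1: Centering the signal.}
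In case (A), take $\theta_{C,e}=\mathbf1[e\in F_C]-m/M$. In case (B), take $\theta_{C,\{i,j\}}=y_iy_j$, where $y_i=\mathbf1[i\in C]-k/n$.

The squared fidelity of two qubit states is $\Tr(\rho\rho')+2\sqrt{\det\rho\det\rho'}$. It is therefore at least $1-2p(1-\theta)$ for the pair $\omega(\theta),\omega(1)$, and at least $1-2p\theta^2$ for the pair $\omega(\theta),\omega(0)$. Multiplicativity of fidelity and the Fuchs--van de Graaf inequality give
\[
 \tfrac14\|\widehat\omega_C-\omega_C\|_1^2\leqslant2p\Bigl(\sum_{e\in F_C}(1-\theta_{C,e})+\sum_{e\notin F_C}\theta_{C,e}^2\Bigr).
\]
This is $O(p\tau^2)$ in case (A) and $O(pk\tau)$ in case (B), so it tends to zero. We also have
\begin{equation}
 \sum_{e\notin F_\cap}|\mu_e|\leqslant3\tau(v+3\tau),\qquad
 \sum_e\mu_e\leqslant\begin{cases}(v-\tau)^2+\tau|v-\tau|&\text{in case (A)},\\ (v-\tau)^2&\text{in case (B)}.\end{cases}\label{eq:mu}
\end{equation}
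In case (A), the first sum is at most $3m^2/M$. The second equals $\binom v2-m^2/M$, and $m^2/M=\E\binom R2\geqslant\tau(\tau-1)/2$ by convexity. In case (B), let $y'$ be the vector for $C'$. The sum of $|y_iy_i'|$ is at most $v$ on $C\cap C'$ and at most $3\tau$ elsewhere, which gives the first bound. The second follows from $\sum_e\mu_e\leqslant\frac12\langle y,y'\rangle^2$ and $\langle y,y'\rangle=v-\tau$.

\paragraph{Step 2: Typical components.}
Call a graph on $C$ \emph{typical} if, for each $1\leqslant a\leqslant a_0$, all but at most
\[
 B_a=n^\zeta(\lambda_{a+1}+\tau)
\]
of its edges lie in tree components with at most $a$ vertices. Let $\mathcal A_C$ consist of the graphs obtained by adding at most $\Lambda$ edges to a typical graph.

If the condition fails for $a$, the remaining components form a subgraph with $\ell>B_a$ edges and $s\leqslant(1+1/a)\ell\leqslant2\ell$ vertices. For given $s\leqslant k$ and $\ell$, the expected number of such subgraphs in $G(k,p)$ is at most
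\[
 \Bigl(\frac{\ee k}s\Bigr)^s\Bigl(\frac{\ee s^2p}{2\ell}\Bigr)^\ell
 \leqslant\Bigl(\frac{\ee^3k^{1+1/a}p\,s^{1-1/a}}{2\ell}\Bigr)^\ell
 \leqslant\bigl(\ee^3(\lambda_{a+1}/\ell)^{1/a}\bigr)^\ell
 \leqslant\bigl(\ee^3n^{-\zeta/a_0}\bigr)^\ell .
\]
Sum over $a$, $\ell>B_a\geqslant\Lambda$, and $s\leqslant2\ell$. For large $n$, the graph $G(k,p)$ is atypical with probability at most $\ee^{-\Lambda}$. The same union bound applies when a fixed set of edges is forced to be absent. It remains to bound $\E K$.

\paragraph{Step 3: Small overlaps.}
Suppose $v\leqslant R_0$. By Eq.~\eqref{eq:mu}, $S:=\beta\sum_e|\mu_e|=O(\beta R_0^2)=o(\Lambda)$. Without the restrictions on $z,z'$, the sum in Eq.~\eqref{eq:K} would equal $\prod_e(1+\beta\mu_e)$.

To bound the omitted terms, group pairs by $d=z\oplus z'$ and $u=z\cap z'$. The absolute values in one group sum to
\[
 p^{|u|}(1-p)^{M-|d|-|u|}\prod_{e\in d}\beta|\mu_e| .
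\]
The factor before the product is the law of $G(n,p)$ with the edges of $d$ absent. A pair is omitted only if $|d|>\Lambda$ or $u$ is atypical on $C$ or $C'$. By Step~2 and the bound $\mathbf1[|d|>\Lambda]\leqslant\ee^{|d|-\Lambda}$, the omitted terms have total absolute value at most $\ee^{-\Lambda+\ee S}+2\ee^{-\Lambda+S}=o(1)$. Thus, uniformly for $v\leqslant R_0$,
\[
 K(C,C')\leqslant\exp\Bigl(\beta\sum_e\mu_e\Bigr)+o(1).
\]
Let $Z=|R-\tau|\,\mathbf1[R\leqslant R_0]/\sqrt{R_0}$. Equation~\eqref{eq:overlap} gives $\Pr(Z\geqslant s)\leqslant2\ee^{-s^2/3}$ for all $s>0$. We have $\beta R_0\to0$, and in case (A) also $\beta\tau\sqrt{R_0}\to0$. By Eq.~\eqref{eq:mu}, the exponent above is at most $\delta_n(Z^2+Z)$ for some $\delta_n\to0$. The tail bound on $Z$ now gives
\[
 \E\bigl[K\,\mathbf1[R\leqslant R_0]\bigr]\leqslant1+o(1).
\]

\paragraph{Step 4: Large overlaps.}
Suppose $v>R_0$, and let $a\geqslant1$ be least with $n^{2\zeta}\lambda_{a+1}\leqslant v$. Then $a\leqslant a_0$. A forest on $v$ vertices whose components have at most $a$ vertices has at most $(1-1/a)v$ edges. Each member of $\mathcal A_C$ therefore has at most
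\[
 (1-1/a)v+B_a+\Lambda\leqslant(1-1/a+3n^{-\zeta})v
\]
edges in $F_\cap$. For large $n$, we have $\beta\sum_{e\notin F_\cap}|\mu_e|\leqslant12\beta\tau v\leqslant v$ and $\max\{1,v^2p\}^{3n^{-\zeta}}\leqslant\ee$. By Eqs.~\eqref{eq:overlap} and~\eqref{eq:large}, overlap $v$ contributes at most $(\ee^5T_v)^v$ to $\E K$, where
\[
 T_v=\frac\tau v\max\{1,v^2p\}^{1-1/a}.
\]
If $a=1$ or $v^2p\leqslant1$, then $T_v=\tau/v\leqslant n^{-2\zeta}$. Otherwise $a\geqslant2$, and minimality gives $v<n^{2\zeta}\lambda_a$. Equation~\eqref{eq:slack} then yields
\[
 T_v=\tau v^{1-2/a}p^{1-1/a}\leqslant n^{2\zeta}\tau\lambda_a^{1-2/a}p^{1-1/a}
 =n^{2\zeta}\frac{\lambda_a}{np^{1-1/a}}\leqslant n^{-8\zeta}.
\]
Large overlaps thus contribute at most $\sum_{v\geqslant1}(\ee^5n^{-2\zeta})^v=o(1)$. Together with Step~3, this gives $\E K\leqslant1+o(1)$, and Lemma~\ref{lem:criterion} completes the proof.\qed

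\end{document}
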